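# Price Adjustment by Dual Variables in Exchange Markets

Claude

*Autonomous unpublished manuscript*

This paper studies the dual variables of the parameterized linear program that Garg and Kapoor associate with a linear exchange market. They showed that positive prices clear the market exactly when the multipliers $\beta$ of the supply constraints can be taken to be zero. We ask what the multipliers say when they are not zero, and show that they say how to correct the prices. With supplies, utilities and the price level normalized, the continuous-time process $\dot p=\beta$ keeps the total regret of the traders at most $e^{1-t/2}$ at all times $t\ge2$, in every linear exchange market and from any positive starting prices. Classical tâtonnement admits no such bound. An implicit step of length $h$, which is itself an equilibrium problem, multiplies the regret by at most $\ln(1+h)/h$. A randomized explicit version reaches regret $\epsilon$ after a number of steps polynomial in the size of the market and $1/\epsilon$. The continuous-time bound extends to CES substitutes and to a class of utilities that need not be gross substitutes. For Fisher markets with concave utilities homogeneous of degree one, it improves to the sharp bound $1/(e^t-1)$.

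Key words: Market Equilibrium, Price Adjustment, Linear Programming Duality

MSC2000 Subject Classification: Primary: 91B50; Secondary: 91B26, 90C31, 34A60

## 1. Introduction

In this paper we study how prices should be corrected in an exchange market that is out of equilibrium. There are $n$ traders and $m$ divisible goods. Every trader owns a bundle of goods and has a linear utility function. Prices clear the market if the traders can sell what they own, buy the best bundles they can afford, and together use up the supply exactly.

Garg and Kapoor [15] attach a linear program $LP(p)$ to each price vector $p$. It maximizes total utility over the allocations that exhaust every good and balance every budget at $p$. Its dual $DP(p)$ has a variable $\beta_j$ for each good, and they prove that $p$ clears the market if and only if some optimal dual solution has $\beta=0$. Their auction holds $\beta$ at zero throughout. We ask about the nonzero values: *if each price is moved by its own multiplier, does the market reach equilibrium?*

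The question has an economic reading. When prices are posted wrongly, goods can be rationed by waiting [4, 2], and $\beta_j$ is the waiting cost that clears the market for good $j$. The rule $\dot p=\beta$ raises each price in proportion to its queue.

The classical rule, tâtonnement, uses excess demand instead. Arrow, Block and Hurwicz [1] proved its stability under gross substitutability. Codenotti et al. [8] gave a discrete version that finds an approximate equilibrium in polynomial time when such demands are single-valued. For linear Fisher markets, Nan et al. [19] showed geometric convergence to a neighborhood of the equilibrium, with constants that depend on the market, and Chen et al. [7] gave an accelerated method. For linear exchange markets, Brânzei et al. [6] proved that lazy proportional response converges. The ascending algorithms of Duan and Mehlhorn [11] and Bei et al. [5] converge geometrically, in a number of rounds that grows with the size of the input. Garg and Végh [14] gave a strongly polynomial exact algorithm.

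Three earlier methods are closer to ours. Shmyrev [22] finds equilibria by pivoting in a transportation problem parameterized by prices, whose objective coefficients are the logarithms of the valuations. Herings et al. [16] reach a Walrasian equilibrium along a path of fixed-price equilibria with quantity rationing. Smale's global Newton method [23] needs a smooth excess demand function and its Jacobian, which linear markets do not have.

We measure error by the *gap* $G(p)$. This is the total utility that the traders forgo by accepting an optimal allocation of $LP(p)$ in place of their demands. Units are chosen so that the entire supply costs 1 and is worth 1 to each trader. Our main result (Theorem 4.1) is that every trajectory of $\dot p=\beta$ satisfies
$$G(p(t))\le e^{-t/2}G(p(0))\quad(t\ge0),\qquad G(p(t))\le e^{1-t/2}\quad(t\ge2).$$
The second bound involves neither $n$, $m$, the endowments, the valuations nor the starting prices. The prices move at speed at most $2n$ in the $\ell_1$ norm. We know of no earlier adjustment process for linear exchange markets with a rate independent of the market. Tâtonnement can need time $\Omega(1/\epsilon)$ to reach gap $\epsilon$, even with two goods.

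For linear utilities we also analyze an implicit and a randomized explicit discretization, and we bound the distance to clearing prices when the market is strongly connected. These results concern price adjustment. They do not improve the running time of the algorithms above.

Some ingredients are borrowed. Regrets appear in Cornet's convex program [9]. Sums of row terms and column terms cancel in our proofs as they do in the program of Devanur et al. [10]. A gap that decays exponentially is familiar from best response dynamics in zero-sum games [17]. Our two discretizations follow the proximal point method [21] and randomized smoothing [12].

Section 2 fixes the model and Section 3 develops the properties of the gap. The continuous process is analyzed in Section 4, and its discretizations in Sections 5 and 6. Section 7 treats the convergence of prices, Section 8 treats nonlinear utilities, and Section 9 lists open questions.

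## 2. Market Model

We assume throughout that each trader owns something and values something. Measure each good so that its total supply is 1, and let $\mathbf 1$ be the all-ones vector. Trader $i$ has endowment $a_i=(a_{ij})_j\ge0$, with $\sum_i a_i=\mathbf 1$, and utility $u_i(y)=v_i\cdot y$, with $v_i\ge0$. Scaling a utility function does not change the equilibria, and we scale so that $u_i(\mathbf 1)=1$. Prices lie in
$$\Delta=\{p\in\mathbb R^m:\ p>0,\ p\cdot\mathbf 1=1\}.$$

At prices $p$, trader $i$ has wealth $w_i=p\cdot a_i>0$, and $\sum_iw_i=1$. Its best utility per unit of money is
$$\lambda_i=\max\{u_i(y):y\ge0,\ p\cdot y=1\}=\max_j v_{ij}/p_j .$$
Taking $y=\mathbf 1$ gives $\lambda_i\ge1$. A *demand* of trader $i$ is a bundle $d_i\ge0$ with $p\cdot d_i=w_i$ and $u_i(d_i)=\lambda_iw_i$. We write $w_i(p)$ and $\lambda_i(p)$ when the prices need to be shown.

An allocation $x=(x_1,\dots,x_n)\ge0$ is *feasible at $p$* if
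$$\forall j:\ \sum_i x_{ij}=1,\qquad\forall i:\ p\cdot x_i=w_i. \tag{1}$$
The endowment is feasible at every $p$. The *regret* of trader $i$ in a feasible allocation is
$$g_i=\lambda_iw_i-u_i(x_i)\ge0 .$$
The prices $p$ are *market clearing* if some feasible allocation has all regrets zero.

By (1), the matrices $(x_{ij}p_j)$ and $(a_{ij}p_j)$ have equal row sums and equal column sums. Hence, for any numbers $\phi_i$ and $\psi_j$,
$$\sum_{i,j}a_{ij}p_j(\phi_i+\psi_j)=\sum_{i,j}x_{ij}p_j(\phi_i+\psi_j). \tag{2}$$

## 3. The Parameterized Programs and Their Gap

The program $LP(p)$ of [15] maximizes $\sum_iu_i(x_i)$ over the allocations feasible at $p$. Let $W(p)$ be its value. Since $x_i\le\mathbf 1$, we have $W(p)\le n$. Writing $\pi_i=\alpha_ip+\beta$, the dual $DP(p)$ is
$$\text{Minimize }\sum_i\alpha_iw_i+\sum_j\beta_j\quad\text{subject to}\quad\forall i,\ \forall y\ge0:\ \pi_i\cdot y\ge u_i(y). \tag{3}$$
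For linear utilities the constraints read $\alpha_ip_j+\beta_j\ge v_{ij}$.

Say that a vector $\pi$ *supports* $u_i$ at $x_i$ if $\pi\cdot y\ge u_i(y)$ for all $y\ge0$, with equality at $x_i$. By complementary slackness, $\pi_i$ supports $u_i$ at $x_i$ whenever $x$ and $(\alpha,\beta)$ are optimal.

Adding a number $s$ to every $\alpha_i$ and subtracting $sp$ from $\beta$ changes neither the $\pi_i$ nor the objective. Call a dual solution *normalized* if $\sum_j\beta_j=0$, and define
$$B(p)=\{\beta:\ (\alpha,\beta)\text{ is a normalized optimal solution of }DP(p)\text{ for some }\alpha\}.$$

Another choice of $s$ makes $\min_j\beta_j=0$, and then $\pi_i\ge0$ forces $\alpha_i\ge0$. With that choice, $x_i$ maximizes $u_i(y)-\beta\cdot y$ over the bundles that trader $i$ can afford. This is the sense in which the $\beta_j$ are market clearing waiting costs. Passing from these costs to $B(p)$ only removes a change in the general price level.

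Define the gap by
$$G(p)=U(p)-W(p),\qquad U(p)=\sum_i\lambda_iw_i .$$
Thus $G(p)=\sum_ig_i$ for every optimal solution of $LP(p)$. The next lemma restates Lemmas 3.1 and 3.2 of [15].

LEMMA 3.1 *For $p\in\Delta$ the following are equivalent: $p$ is market clearing; $G(p)=0$; $0\in B(p)$.*

PROOF. The first two are equivalent because regrets are nonnegative. The best dual solution with $\beta=0$ is $\alpha=\lambda$. Its value is $U(p)$, so it is optimal exactly when $G(p)=0$. □

LEMMA 3.2 *A normalized optimal solution of $DP(p)$ satisfies $1\le\alpha_i\le n/w_i$, $\beta\ge-np$ and $\|\beta\|_1\le2n$.*

PROOF. We have $\alpha_i=\pi_i\cdot\mathbf 1\ge u_i(\mathbf 1)=1$ and $\sum_i\alpha_iw_i=W(p)\le n$. This bounds each $\alpha_i$ and shows that $\alpha_k\le n$ for some $k$. Since $\pi_k\ge0$, we get $\beta\ge-np$. The negative entries of $\beta$ therefore have total size at most $n$, and the positive entries have the same total. □

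LEMMA 3.3 *Let $p,q\in\Delta$. Let $(\alpha,\beta)$ be optimal for $DP(p)$, let $d_i$ be demands at $p$, and let $y$ be optimal for $LP(q)$. Then*
$$U(p)-U(q)\le\sum_i\frac{\lambda_i(p)w_i(p)}{q\cdot d_i}\,(p-q)\cdot(a_i-d_i), \tag{4}$$
$$W(p)-W(q)\ge\sum_i\alpha_i\,(p-q)\cdot(a_i-y_i). \tag{5}$$
*Consequently $U$, $W$ and $G$ are Lipschitz on compact subsets of $\Delta$.*

PROOF. At prices $q$, trader $i$ can afford the bundle $(q\cdot a_i/q\cdot d_i)\,d_i$. Therefore
$$\lambda_i(p)w_i(p)-\lambda_i(q)w_i(q)\le\lambda_i(p)w_i(p)\,\frac{q\cdot(d_i-a_i)}{q\cdot d_i}.$$
Since $p\cdot(a_i-d_i)=0$, this gives (4). Next, dual feasibility gives
$$W(q)\le\sum_i\pi_i\cdot y_i=W(p)+\sum_i\alpha_i\,p\cdot(y_i-a_i).$$
Since $q\cdot(y_i-a_i)=0$, this gives (5). For normalized duals, all the coefficients are bounded on a compact set. The roles of $p$ and $q$ can be exchanged, so the last claim follows. □

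For given $p$, demands $d_i$ and a feasible allocation $x$, put
$$D(\alpha,\eta)=\sum_i\lambda_i\,\eta\cdot(a_i-d_i)-\sum_i\alpha_i\,\eta\cdot(a_i-x_i). \tag{6}$$
This expression bounds the derivative of the gap in the direction $\eta$.

LEMMA 3.4 *Let $(\alpha,\beta)$ be optimal for $DP(p)$ and let $d_i$ be demands at $p$. Suppose $q^s\in\Delta$ and $q^s=p-s\eta+o(s)$ as $s\downarrow0$. If $(G(p)-G(q^s))/s$ has a limit, then the limit is at most $D(\alpha,\eta)$ for some optimal solution $x$ of $LP(p)$.*

PROOF. Let $y^s$ be optimal for $LP(q^s)$. Along some sequence $s\downarrow0$, the $y^s$ converge to an allocation $x$. It is feasible at $p$, and it is optimal because $W$ is continuous. Subtract (5) from (4) with $q=q^s$, divide by $s$, and take the limit along this sequence, using $q^s\cdot d_i\to w_i(p)$. □

## 4. A Price Adjustment Process Driven by the Duals

A *trajectory* is a locally absolutely continuous curve $p:[0,\infty)\to\Delta$ with
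$$\dot p(t)\in B(p(t))\quad\text{for almost all }t. \tag{7}$$
When $DP(p)$ has several optimal solutions, any of them may be used. Our bounds hold for all trajectories.

LEMMA 4.1 *There is a trajectory starting at every point of $\Delta$.*

PROOF. The sets $B(p)$ are nonempty, convex, uniformly bounded and tangent to $\Delta$. The map $B$ has a closed graph: the $\alpha_i$ are locally bounded, a limit of dual feasible solutions is feasible, and $W$ is continuous. So $B$ is upper semicontinuous with nonempty compact convex values. A differential inclusion with these properties has a local solution from every initial point [3, Chapter 2].

By Lemma 3.2, a solution has bounded speed and satisfies $p_j(t)\ge e^{-nt}p_j(0)$. It therefore has a limit in $\Delta$ at any finite time and can be continued from there. □

### 4.1 Analysis

The derivative (6) couples the traders through their endowments. The main step removes the endowments and leaves one term for each trader. Define
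$$\Phi_i(\pi)=\frac12\lambda_i^2w_i+\frac12\sum_j\frac{x_{ij}\pi_j^2}{p_j}-\lambda_i\,\pi\cdot d_i .$$

LEMMA 4.2 *Let $x$ be feasible at $p$ and let $d_i$ be demands at $p$. For arbitrary $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R^m$,*
$$D(\alpha,\beta)\le\sum_i\Phi_i(\alpha_ip+\beta).$$

PROOF. Put $\gamma_j=\beta_j/p_j$ and $\pi_i=\alpha_ip+\beta$. We have $\beta\cdot d_i=\pi_i\cdot d_i-\alpha_iw_i$ and $w_i=\sum_jx_{ij}p_j$. Hence
$$D(\alpha,\beta)=\sum_{i,j}a_{ij}p_j(\lambda_i-\alpha_i)\gamma_j+\sum_{i,j}x_{ij}p_j(\lambda_i\alpha_i+\alpha_i\gamma_j)-\sum_i\lambda_i\,\pi_i\cdot d_i .$$
In the first sum use
$$(\lambda_i-\alpha_i)\gamma_j\le\tfrac12(\lambda_i-\alpha_i)^2+\tfrac12\gamma_j^2 .$$
The right side is a row term plus a column term, so by (2) we may then replace $a_{ij}$ by $x_{ij}$. The total coefficient of $x_{ij}p_j$ becomes
$$\tfrac12(\lambda_i-\alpha_i)^2+\lambda_i\alpha_i+\alpha_i\gamma_j+\tfrac12\gamma_j^2=\tfrac12\lambda_i^2+\tfrac12(\alpha_i+\gamma_j)^2 .$$
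Since $\alpha_i+\gamma_j=\pi_{ij}/p_j$, the lemma follows. □

LEMMA 4.3 *If $u_i$ is linear and $\pi$ supports $u_i$ at $x_i$, then $\Phi_i(\pi)\le-\frac12\lambda_ig_i$.*

PROOF. Put
$$S=\sum_jx_{ij}\pi_j^2/p_j,\qquad Z=\pi\cdot d_i-\lambda_iw_i .$$
Then $Z\ge0$, because $\pi\cdot d_i\ge u_i(d_i)$. Rearranging the definition of $\Phi_i$ gives
$$\Phi_i(\pi)=-\tfrac12\lambda_ig_i+\tfrac12\big(S-\lambda_iu_i(x_i)\big)-\lambda_iZ. \tag{8}$$
For a linear utility, $x_{ij}>0$ implies $\pi_j=v_{ij}\le\lambda_ip_j$. Hence $S\le\lambda_iu_i(x_i)$. □

THEOREM 4.1 *In a linear exchange market normalized as in Section 2, every trajectory satisfies*
$$G(p(t))\le e^{-t/2}G(p(0))\quad(t\ge0),\qquad G(p(t))\le e^{1-t/2}\quad(t\ge2).$$

PROOF. The function $G(p(t))$ is locally Lipschitz. Consider a time $t>0$ at which it is differentiable and (7) holds, say with $\dot p(t)=\beta$. Apply Lemma 3.4 with $q^s=p(t-s)$ and $\eta=\beta$, and then Lemmas 4.2 and 4.3. For some optimal solution of $LP(p(t))$ we obtain
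$$\dot G\le-\frac12\sum_i\lambda_ig_i .$$
Since $\lambda_i\ge1$, the sum is at least $G$. Since $\lambda_i\ge g_i/w_i$ and $\sum_iw_i=1$, the Cauchy–Schwarz inequality shows that it is also at least $G^2$. Thus, almost everywhere,
$$\dot G\le-\tfrac12\max(G,G^2).$$
This gives the first bound and shows that $G$ is nonincreasing.

Suppose $G(p(2))>1$. Then $1/G$ grows at rate at least $1/2$ on $[0,2]$, so $1/G(p(2))>1$, a contradiction. The second bound is the first one applied from time 2. □

COROLLARY 4.1 *In a linear exchange market, every local minimum of $G$ on $\Delta$ is a market clearing price vector.*

PROOF. If $G(p)>0$, a trajectory from $p$ passes through points arbitrarily close to $p$ with smaller gap. □

### 4.2 Two Examples

*Tâtonnement can be slow.* Take $0<\delta<1/2$ and
$$v_1=(1,0),\quad v_2=(0,1),\quad a_1=(1-\delta,\delta),\quad a_2=(\delta,1-\delta).$$
When $p_1<p_2$, the optimal allocation gives trader 1 all of good 1 and some of good 2, while trader 2 receives its demand. The gap and the excess demand are
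$$G=\delta(p_2/p_1-1),\qquad z=\delta\,(p_2/p_1-1,\ p_1/p_2-1).$$
Start at $(1/4,3/4)$, where $G=2\delta$. The field $z$ is proportional to $\delta$, so tâtonnement $\dot p=z$ takes time $\Theta(1/\delta)$ to reach $G=\delta$.

For the process (7), complementary slackness gives $\alpha_1p+\beta=(1,0)$. So $\alpha_1=1$ and $\dot p_1=1-p_1$. The equilibrium $(1/2,1/2)$ is reached at time $\ln(3/2)$, whatever $\delta$ is.

*The exponent cannot exceed 1.* Take a single trader with $v_1=(1/2,1/2)$. Then $\dot p=v_1-p$, and $G=1/(2p_1)-1$ for $p_1\le1/2$. The gap decays like $e^{-t}$, and
$$G(p(t))\to\frac1{e^t-1}\quad\text{as }p_1(0)\to0. \tag{9}$$

## 5. A Discrete Process with Implicit Steps

An *implicit step* of length $h>0$ from $q\in\Delta$ is a point $p\in\Delta$ with $p-q\in hB(p)$. To describe these steps we add a common vector to all the valuations. The definitions of Section 3 and Lemma 3.1 do not need the scaling $u_i(\mathbf 1)=1$, so they apply to the modified market. We mark its quantities with a prime.

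LEMMA 5.1 *Let $v_i'=hv_i+c$ for all $i$, where $h>0$ and $c\ge0$. Then*
$$W'(p)=hW(p)+c\cdot\mathbf 1,\qquad B'(p)=hB(p)+c-(c\cdot\mathbf 1)p .$$

PROOF. Every feasible allocation has $\sum_ic\cdot x_i=c\cdot\mathbf 1$, which gives the first identity. The substitution
$$\alpha_i'=h\alpha_i+c\cdot\mathbf 1,\qquad\beta'=h\beta+c-(c\cdot\mathbf 1)p$$
gives $\pi_i'=h\pi_i+c$. It is a bijection between the normalized feasible duals of the two markets. It multiplies the objective by $h$ and adds $c\cdot\mathbf 1$, so it preserves optimality. □

LEMMA 5.2 *Let $p,q\in\Delta$ and $h>0$, and let $v_i'=hv_i+q$. Then*
$$hG(p)-G'(p)\le\min\{1,\ \ln(1+h)\,G(q)\}.$$

PROOF. Put $\tau_i=\lambda_i'(p)-h\lambda_i(p)$ and $R_i=1+h\lambda_i(q)\ge1+h$. Let $k$ maximize $v_{ik}/p_k$. Then $\tau_i\ge q_k/p_k>0$, and so
$$\frac{\lambda_i'(p)}{\tau_i}=1+\frac{hv_{ik}}{p_k\tau_i}\le1+\frac{hv_{ik}}{q_k}\le R_i. \tag{10}$$
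By Lemma 5.1,
$$hG(p)-G'(p)=1-\sum_i\tau_iw_i(p),$$
which is at most 1.

For the other bound, put $z_{ij}=q_j/(\tau_ip_j)$ and let $y$ be optimal for $LP(q)$. Then
$$1-\sum_i\tau_iw_i(p)=\sum_{i,j}a_{ij}q_j\Big(1-\frac1{z_{ij}}\Big)\le\sum_{i,j}a_{ij}q_j\ln z_{ij}=\sum_{i,j}y_{ij}q_j\ln z_{ij}. \tag{11}$$
The last equality is (2) at the prices $q$.

Let $b_{ij}=1+hv_{ij}/q_j$, which lies in $[1,R_i]$. By (10),
$$b_{ij}z_{ij}=\frac{hv_{ij}+q_j}{\tau_ip_j}\le\frac{\lambda_i'(p)}{\tau_i}\le R_i .$$
The logarithm is concave and $\ln R/(R-1)$ is decreasing in $R$. Therefore
$$\ln z_{ij}\le\ln R_i-\ln b_{ij}\le\frac{\ln R_i}{R_i-1}(R_i-b_{ij})\le\ln(1+h)\Big(\lambda_i(q)-\frac{v_{ij}}{q_j}\Big).$$
Substitute this in (11) and use $\sum_{i,j}y_{ij}q_j(\lambda_i(q)-v_{ij}/q_j)=G(q)$. □

THEOREM 5.1 *In a normalized linear exchange market, implicit steps of every length $h>0$ exist from every $q\in\Delta$. They are exactly the market clearing prices for the valuations $hv_i+q$. Each such step $p$ satisfies*
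$$G(p)\le\frac{\ln(1+h)}h\,G(q)\qquad\text{and}\qquad G(p)\le\frac1h .$$

PROOF. By Lemma 5.1, $p-q\in hB(p)$ if and only if $0\in B'(p)$. By Lemma 3.1, this says that $p$ clears the modified market and $G'(p)=0$. A linear exchange market with strictly positive valuations has an equilibrium with positive prices [13]. The bounds are those of Lemma 5.2. □

For example, $k\ge1$ steps of length 1 give gap at most $(\ln2)^{k-1}$ from any start.

## 6. An Explicit Algorithm

An implicit step requires solving a market. The algorithm in Figure 1 only posts prices and observes a solution of $DP(p)$. It perturbs the posted prices at random, which averages over the discontinuities of $B$. We assume $m\ge2$ and $0<\epsilon\le1$. Ties in $DP(p)$ may be broken by any measurable rule.

```
algorithm adjust(δ, r, h, T)
    q = (1/m, ..., 1/m)
    repeat T times
        draw ξ uniformly from {ξ : Σ_j ξ_j = 0, |ξ|_2 ≤ r}
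        p = q + ξ;  if some p_j ≤ 0 then fail
        obtain β ∈ B(p)
        ∀j: q_j = q_j + h[(1 − δ)β_j + δ(1/m − p_j)]
    return q
end algorithm adjust
```

Figure 1: Adjusting prices by the dual variables

Set $\delta=\epsilon/4$ and $v_i'=(1-\delta)v_i+(\delta/m)\mathbf 1$. This is again a normalized market. By Lemma 5.1, the vector in square brackets belongs to $B'(p)$. Also $U'\ge(1-\delta)U$ and $W'=(1-\delta)W+\delta$, so
$$G'\le\epsilon/2\ \Rightarrow\ G\le\epsilon. \tag{12}$$
Until the statement of Theorem 6.1, and in its proof, we work in the modified market and omit the primes.

Now $\lambda_i\ge\delta/(mp_j)$ for all $i,j$, and hence $G(p)+n\ge U(p)\ge\delta/(mp_j)$. Define
$$\mu=\frac{\delta}{2m(n+20m)},\qquad K=\{p\in\Delta:\ p_j\ge\mu\ \forall j\}.$$
Then
$$G(p)\le20m\ \Rightarrow\ p_j\ge2\mu\quad\forall j. \tag{13}$$

Let $O^*(\cdot)$ hide a fixed polynomial in $n$, $m$ and $1/\epsilon$, independent of $r$ and $h$. On $K$ we have $\lambda_i,d_{ij}\le1/\mu$. Normalized optimal duals have $\alpha_i\le1/\mu+n$, since $\alpha_i=(v_{ij}-\beta_j)/p_j$ for any good that trader $i$ receives. In (4) we have $q\cdot d_i\ge\mu w_i(p)$. So Lemma 3.3 shows that $W$ and $G$ have Lipschitz constant $O^*(1)$ on $K$. In particular, $G$ is differentiable almost everywhere in $K$.

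LEMMA 6.1 *Suppose the ball of radius $r$ about $q$ lies in $K$. Let $p$ be uniform in this ball, let $(\alpha,\beta)$ be the normalized optimal dual chosen at $p$, and let $\bar\beta=\mathbb E\beta$. Then*
$$\mathbb E[\nabla G(p)]\cdot\bar\beta\le-\tfrac12\mathbb E[G(p)]+O^*(r).$$

PROOF. Let $\bar\alpha=\mathbb E\alpha$. Fix a point $p$ of the ball at which $G$ is differentiable, and put $\bar\pi_i=\bar\alpha_ip+\bar\beta$. All points of the ball are within $2r$ of $p$. Averaging their dual constraints and their dual objective values gives
$$\bar\pi_{ij}\ge v_{ij}-O^*(r),\qquad\sum_i\bar\alpha_iw_i(p)=W(p)+O^*(r). \tag{14}$$
For any optimal $x$ at $p$, the second relation says that $\sum_{i,j}x_{ij}(\bar\pi_{ij}-v_{ij})=O^*(r)$. Together with the first, it yields
$$\sum_{i,j}x_{ij}\,|\bar\pi_{ij}-v_{ij}|=O^*(r). \tag{15}$$
By Lemma 3.4, for some optimal $x$,
$$\nabla G(p)\cdot\bar\beta\le D(\alpha,\bar\beta)=D(\bar\alpha,\bar\beta)+\sum_i(\bar\alpha_i-\alpha_i)\,\bar\beta\cdot(a_i-x_i). \tag{16}$$

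Consider the first term on the right. By (14) and (15), $\Phi_i(\bar\pi_i)\le\Phi_i(v_i)+O^*(r)$. The vector $v_i$ supports $u_i$ at $x_i$. So Lemmas 4.2 and 4.3 give
$$D(\bar\alpha,\bar\beta)\le-\tfrac12G(p)+O^*(r).$$

For the second term, note that $x_{ij}>0$ implies
$$\bar\pi_{ij}-v_{ij}=(\bar\alpha_i-\alpha_i)p_j+\bar\beta_j-\beta_j .$$
Using (15) and $\sum_ix_{ij}=1$, we get $\sum_ix_{ij}(\bar\alpha_i-\alpha_i)=-(\bar\beta_j-\beta_j)/q_j+O^*(r)$. Up to $O^*(r)$, the second term of (16) therefore equals
$$\sum_i(\bar\alpha_i-\alpha_i)\,\bar\beta\cdot a_i+\sum_j(\bar\beta_j-\beta_j)\,\bar\beta_j/q_j .$$
This has mean zero as $p$ ranges over the ball. □

THEOREM 6.1 *There are $r,h,T$, depending only on $n,m,\epsilon$ and with $T$ polynomial in $n$, $m$ and $1/\epsilon$, for which the following holds. In every normalized linear exchange market, algorithm* `adjust` *with $\delta=\epsilon/4$ returns prices of gap at most $\epsilon$ with probability at least $3/4$.*

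PROOF. Take $r\le\mu/(4n)$ and $h=r^2$, and let $\hat G(q)=\mathbb E\,G(q+\xi)$. On the set of $q$ whose $r$-ball lies in $K$, we have $|\hat G-G|=O^*(r)$ and $\nabla\hat G(q)=\mathbb E\nabla G(q+\xi)$. This gradient has Lipschitz constant $O^*(1/r)$, because the uniform distributions on two $r$-balls with centers at distance $s$ differ by at most $ms/r$ in total variation.

Let $q^k$ be the iterates, and let $N$ be the first $k$ with $G(q^k)>20m$. A step has length at most $2nh\le\mu/2$. So for $k<N$, by (13), the $r$-ball about every point of the segment $[q^k,q^{k+1}]$ lies in $K$. Write $X_k=\hat G(q^k)\ge0$. For $k<N$, Taylor's formula and Lemma 6.1 give
$$\mathbb E[X_{k+1}\mid\text{the past}]\le(1-h/2)X_k+O^*(hr+h^2/r).$$
The error is $h\,O^*(r)$. Put $\zeta=\epsilon/(64m)$, and choose an inverse polynomial $r$ so small that this error is at most $h\zeta$ and $|\hat G-G|\le\zeta$. Let
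$$T=\Big\lceil\frac2h\ln\frac{m+1}\zeta\Big\rceil .$$

At the uniform starting prices $G\le U\le m$. Hence
$$\mathbb E X_{\min(T,N)}\le m+\zeta+Th\zeta\le m+1 .$$
Since $X_N\ge20m-1$, the probability that $N\le T$ is at most $1/8$. The same recursion gives
$$\mathbb E[X_T;\,N>T]\le e^{-hT/2}(m+1)+2\zeta\le3\zeta,$$
so $\mathbb E[G(q^T);\,N>T]\le4\zeta$. By Markov's inequality, the probability that $N>T$ and $G(q^T)>\epsilon/2$ is at most $8\zeta/\epsilon\le1/8$. Now apply (12). □

## 7. Convergence of the Prices

Theorem 4.1 holds even if the market has no equilibrium with positive prices. To bound the error in the prices we need a connectivity assumption. The endowment-valuation graph of [15] has an edge from good $j$ to trader $i$ if $a_{ij}>0$, and an edge from trader $i$ to good $j$ if $v_{ij}>0$. In this section utilities are linear and this graph is strongly connected. Let $\kappa$ be the least positive number among the $a_{ij}$ and $v_{ij}$, and let
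$$\nu=\frac1m\Big(\frac{\kappa^2}{n+1}\Big)^{m-1}.$$

LEMMA 7.1 *If $G(p)\le1$, then $p_j\ge\nu$ for all $j$.*

PROOF. If trader $i$ owns good $k$ and values good $j$, then
$$n+1\ge U(p)\ge\lambda_iw_i\ge\kappa^2p_k/p_j .$$
Apply this at most $m-1$ times along a path from a good of price at least $1/m$. □

For a set $F$ of trader–good pairs, let $Q_F$ be the following linear system in the variables $p_j,f_{ij},\theta_i$:
$$\begin{gathered}
p\cdot\mathbf 1=1,\quad p_j\ge\nu,\quad f_{ij}\ge0,\quad\sum_if_{ij}=p_j,\quad\sum_jf_{ij}=p\cdot a_i,\\
p_j\ge\theta_iv_{ij}\ \text{ with equality for }(i,j)\in F,\qquad f_{ij}=0\ \text{ for }(i,j)\notin F .
\end{gathered}$$
In any solution, $x_{ij}=f_{ij}/p_j$ is feasible and each trader buys only goods maximizing $v_{ij}/p_j$. So every solution is a market equilibrium.

THEOREM 7.1 *In a normalized linear market with a strongly connected endowment-valuation graph, every trajectory is within distance $Ce^{-t/4}$ of the set of market clearing prices, where $C$ depends only on the market.*

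*If the data are rational with encoding length $L$, there is a time $t_0$, polynomial in $L$, with the following property. For $t\ge t_0$ and any optimal solution $x$ of $LP(p(t))$, the system $Q_F$ is feasible for*
$$F=\big\{(i,j):\ x_{ij}p_j(t)>\sqrt{G(p(t))}\,\big\}.$$

PROOF. Let $G=G(p)\le1$, let $x$ be optimal at $p$, and put $f_{ij}=x_{ij}p_j$ and $\theta_i=1/\lambda_i$. Since $p_j\theta_i\le1$,
$$0\le f_{ij}(p_j-\theta_iv_{ij})\le f_{ij}(\lambda_i-v_{ij}/p_j)\le G .$$
Take $F=\{(i,j):f_{ij}>\sqrt G\}$. By this inequality and Lemma 7.1, the point $(p,f,\theta)$ violates no constraint of $Q_F$ by more than $\sqrt G$.

If a system $Q_F$ is infeasible, its least possible maximum violation is the positive value of a linear program. There are finitely many sets $F$, so $Q_F$ is feasible once $G$ is below a positive threshold. For rational data these programs have polynomial size, and the threshold is $2^{-\mathrm{poly}(L)}$.

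Hoffman's theorem [18] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its constraints. Below the threshold, $p$ is therefore within $O(\sqrt G)$ of clearing prices. Both claims follow from Theorem 4.1, after enlarging $C$ to cover the initial period. □

## 8. Nonlinear Utilities

In this section each $u_i:\mathbb R^m_+\to\mathbb R_+$ is continuous, concave and homogeneous of degree one, with $u_i(\mathbf 1)=1$. Such a function is nondecreasing. We keep the first expression for $\lambda_i$ in Section 2 and all the definitions of Section 3.

By homogeneity, (3) is the Lagrangian dual of the concave program $LP(p)$. The constraints (1) are affine and have the strictly positive solution $x_{ij}=w_i$. Hence strong duality holds and the dual optimum is attained [20, Theorem 28.2]. Lemmas 3.1–3.4, 4.1 and 4.2, and the identity (8), used nothing more. Linearity entered the proof of Theorem 4.1 only through the estimate of $S$ in Lemma 4.3.

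### 8.1 Case 1: Arbitrary Endowments

Consider two classes of utilities.

(a) CES substitutes: $u(y)=(\sum_jc_jy_j^\rho)^{1/\rho}$ with $c_j\ge0$ and $0<\rho<1$, together with the Cobb–Douglas utilities, which correspond to $\rho=0$.

(b) Utilities for which $\tilde u(z)=u(z_1^2,\dots,z_m^2)$ is convex on $\mathbb R^m$.

Class (b) contains the linear utilities. It also contains
$$u(y)=\tfrac15\big[(\sqrt{y_1}+\sqrt{y_2})^2+y_3\big],$$
which violates gross substitutability. At prices $(1,3,1)$ this trader buys goods 1 and 2. When the first price rises to 2, the trader buys only good 3.

LEMMA 8.1 *The conclusion of Lemma 4.3 holds for utilities in classes (a) and (b).*

PROOF. Omit the index $i$. By (8), it suffices to show $S-\lambda u(x)\le2\lambda Z$.

(a) If $u(x)=0$, then $\pi\cdot x=0$ and $S=0$. Otherwise $x$ is an optimal bundle at the prices $\pi$, and these prices are positive on the goods that the trader values. Let
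$$\omega_j=\pi_jx_j/u(x),\qquad\sigma_j=p_jd_j/w$$
be the expenditure shares at $\pi$ and at $p$. Both vanish on goods that the trader does not value. Put $b_j=\pi_j/p_j$ and $s=1/(1-\rho)\ge1$.

The CES demand formula gives $\omega_j\propto\sigma_jb_j^{1-s}$. Reweighting a distribution by a nonincreasing function of $b$ cannot increase the mean of $b$. Therefore
$$S=u(x)\sum_j\omega_jb_j\le u(x)\sum_j\sigma_jb_j=u(x)\,(\lambda+Z/w).$$
Since $u(x)\le\lambda w$, we obtain $S-\lambda u(x)\le\lambda Z$.

(b) Let $z_j=\sqrt{x_j}$. The quadratic function $y\mapsto\sum_j\pi_jy_j^2$ lies above $\tilde u$ and touches it at $z$. A subgradient of $\tilde u$ at $z$ is thus a subgradient of this quadratic, and so equals $(2\pi_jz_j)_j$. Put $y_j=\pi_jz_j/(\lambda p_j)$. The definition of $\lambda$ and the subgradient inequality give
$$\frac S\lambda=\lambda\sum_jp_jy_j^2\ge\tilde u(y)\ge u(x)+2\sum_j\pi_jz_j(y_j-z_j)=\frac{2S}\lambda-u(x).$$
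Hence $S\le\lambda u(x)$. □

With this lemma in place of Lemma 4.3, the proofs in Section 4.1 give the following.

THEOREM 8.1 *Theorem 4.1 and Corollary 4.1 hold in every normalized exchange market whose utilities are continuous, concave, homogeneous of degree one, and each in class (a) or class (b).*

### 8.2 Case 2: Fisher Markets

Suppose that $a_i=w_i\mathbf 1$ for every $i$, so that wealth is constant on $\Delta$. No further condition on the utilities is now needed. In particular, Leontief utilities are allowed.

THEOREM 8.2 *In a normalized Fisher market with continuous concave utilities homogeneous of degree one, every trajectory satisfies*
$$G(p(t))\le e^{-t}G(p(0))\qquad\text{and}\qquad G(p(t))\le\frac1{e^t-1}\qquad(t>0).$$
*The second bound is best possible for every $t$.*

PROOF. A normalized optimal dual has $\beta\cdot a_i=0$. It also satisfies
$$\beta\cdot d_i\ge(\lambda_i-\alpha_i)w_i,\qquad\beta\cdot x_i=(\lambda_i-\alpha_i)w_i-g_i$$
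for every optimal $x$. Substituting in (6),
$$D(\alpha,\beta)\le-\sum_iw_i(\lambda_i-\alpha_i)^2-\sum_i\alpha_ig_i .$$
We have $\sum_iw_i(\lambda_i-\alpha_i)=G$ and $\sum_iw_i=1$, so the first sum is at least $G^2$. By Lemma 3.2 the second is at least $G$.

Lemma 3.4 now gives $\dot G\le-G-G^2$ almost everywhere, which implies the first bound. While $G>0$, the function $H=1+1/G$ satisfies $\dot H\ge H$, so $H(t)\ge e^t$. This is the second bound, and (9) shows that it is sharp. □

## 9. Conclusions

The multipliers that certify an equilibrium in the formulation of Garg and Kapoor also lead the market to one. In normalized linear exchange markets, following them in continuous time reduces the total regret exponentially, at a rate that does not depend on the market.

Two questions remain open. The best exponent for linear exchange markets lies between $1/2$ and $1$, and we do not know its value. Our explicit algorithm needs a number of steps polynomial in $1/\epsilon$, and we do not know whether a rule that observes only solutions of $DP(p)$ can make this polynomial in $\log(1/\epsilon)$.
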